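# A Fully Distributed Fixed-Time Economic Dispatch Algorithm with Exact Kron Losses and Near-Minimal Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathi, Jain and Behera proposed a fixed-time economic dispatch algorithm for Kron's $\mathcal B$-loss model in which all generator outputs are shared globally. They left open whether communication between neighbors suffices. We show that it does. Our algorithm runs on any strongly connected directed graph, allows capacity limits and nonsmooth costs, and reaches the exact global optimum within an explicit time that is independent of the initial state. It follows a fluctuating load without error as long as the optimal price varies at a bounded rate. On a tree, a link across which $\mathcal B$ has rank $r$ carries $2r+2$ scalars, or $2r+4$ if power balance is also enforced during the transient. We prove that every initialization-free algorithm with continuous equilibrium messages needs at least $2r$ scalars there, and $2r+2$ under a rank condition.

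## I. Introduction

### A. Motivation and Literature Survey

The economic dispatch problem (EDP) asks for the cheapest generator outputs that cover the load and the power lost in transmission. In a grid with many small units, one wants to solve it by communication between neighbors and by a known deadline. Without losses, fixed-time algorithms are available for undirected [2], time-varying [3] and directed [4] graphs. Xu et al. [5] treat time-varying data and capacity limits under a linear balance constraint. They use the derivative of the load, and obtain fixed-time convergence between consecutive switches of the active limits.

Losses make the balance constraint nonlinear. Binetti et al. [6] give an asymptotic consensus method, and Lee and Shim [7] reach a neighborhood of the optimum for separable losses. Mudrik et al. [8] handle convex coupled constraints in prescribed time on undirected graphs. In their scheme every agent estimates the state of the whole network, and the gains diverge at the deadline. The limit solves smoothed optimality conditions, and for nonlinear constraints the initial residual must lie below a threshold.

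The closest work is that of Tripathi, Jain and Behera [1], whose main theorem asserts fixed-time convergence under the full Kron formula. Their algorithm needs a second, global network. Moreover, its analysis truncates a series, and its rest points are in general only approximately optimal (see Section IV). They leave three problems open: a fully distributed algorithm without approximating the losses, directed graphs with delays, and fluctuating loads.

### B. Contributions

i) We give a fully distributed algorithm, meaning one that uses only the local network, which reaches the exact optimum in a fixed time (Theorem 1). It has constant gains and covers directed graphs, capacity limits, nonsmooth costs and fluctuating loads. Under a slope condition, link delays of size $\tau$ cause an error $O(\tau)$ (Corollary 1).

ii) We bound from below the number of scalars that must cross each cut of the network (Theorem 2). On a tree, the optimizing part of our algorithm is within two scalars of this bound on every link, and attains it under a rank condition.

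iii) For indefinite $\mathcal B$ we use a curvature condition that does not follow from the hypotheses of [1]. Some such condition is necessary for the class of algorithms considered in Theorem 2 (Proposition 1).

Several ingredients are known. Signed gradient flows are due to Cortés [9], fixed-time feedback to Polyakov [10], and exact distributed tracking by sign feedback appears in [11]. The recursion (6) below is the matrix–vector product for tree quasi-separable matrices [12]. The lower bounds use the message-space method of Mount and Reiter [13], and Proposition 1 adapts an argument of Calsamiglia [14]. Rank bounds on communication go back to Abelson [15].

### C. Paper Structure

Section II states the problem and two elementary lemmas. Section III contains the algorithm, its analysis and the lower bounds. Section IV revisits the example of [1], and Section V concludes.

*Notations.* The norm $\|\cdot\|$ is Euclidean. For an interval $I$, $|I|$ is its length and $\Pi_I$ is the projection onto it. We set $\operatorname{Sgn}(e)=\{e/|e|\}$ for $e\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. Solutions of differential inclusions are locally absolutely continuous and satisfy them almost everywhere. For an index set $S$ with complement $\bar S$, $P_S$ and $\mathcal B_{S\bar S}$ denote the corresponding subvector and submatrix, and $E_S$ is the diagonal projector onto the coordinates in $S$. The unit vectors are $\mathbf e_i$.

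## II. Kron's Formula, Problem Description, and Preliminary Results

### A. Transmission Losses

For outputs $P\in\mathbb R^N$, Kron's formula is

$$P_L(P)=P^T\mathcal BP+\sum_i\big(\mathcal B_{i0}P_i+\mathcal B_{00,i}\big),$$

where $\mathcal B$ is symmetric and the coefficients may have either sign. The delivered power and its gradient are

$$g(P)=\sum_iP_i-P_L(P),\qquad w_i(P)=\frac{\partial g}{\partial P_i}=1-\mathcal B_{i0}-2(\mathcal BP)_i. \tag{1}$$

### B. Problem Formulation

Generator $i$ has a cost $C_i$, a range $\Omega_i=[P_i^-,P_i^+]$ and a local load $D_i(t)$. With $\Omega=\prod_i\Omega_i$ and $D=\sum_iD_i$, the EDP at time $t$ is

$$\min_{P\in\Omega}\ C(P)=\sum_iC_i(P_i)\quad\text{subject to}\quad g(P)=D(t). \tag{2}$$

The feasible set is in general not convex. Define the local mismatch $\mu_i(p,y)=D_i+py+\mathcal B_{i0}p+\mathcal B_{00,i}-p$. Then

$$\sum_i\mu_i\big(P_i,(\mathcal BP)_i\big)=D-g(P). \tag{3}$$

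### C. Some Preliminary Results

**Lemma 1.** *Let $e(t)\ge0$ be continuous for $t\ge t_0$. Suppose that on $\{e>0\}$ it is locally absolutely continuous with $\dot e\le-c-\kappa e^2$, where $c>0$ and $\kappa\ge0$. Then $e(t)=0$ for $t\ge t_0+e(t_0)/c$. If $\kappa>0$, this also holds for $t\ge t_0+\pi/(2\sqrt{c\kappa})$.*

*Proof.* Since $e$ decreases wherever it is positive, it cannot leave zero. While it is positive, $e$ and $\arctan(e\sqrt{\kappa/c})$ decrease at rates at least $c$ and $\sqrt{c\kappa}$. ∎

**Lemma 2.** *Let $I$ be a compact interval, and let $A(t)\subset I$ be a closed interval with $v$-Lipschitz endpoints. For $t\ge t_0$, let $q(t)\in I$ satisfy $\dot q\in k\operatorname{Sgn}(\Pi_I(q+s)-q)$ with $k>v$. Suppose that $s(t)>0$ when $q(t)$ lies below $A(t)$, and $s(t)<0$ when it lies above. Then $q(t)\in A(t)$ for $t\ge t_0+\operatorname{dist}(q(t_0),A(t_0))/(k-v)$.*

*Proof.* If $q$ lies below $A$, it is not the right endpoint of $I$, so $\Pi_I(q+s)>q$ and $\dot q=k$. Likewise $\dot q=-k$ above $A$. Apply Lemma 1 to $\operatorname{dist}(q,A)$ with $c=k-v$. ∎

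## III. Main Results

Take generator 1 as the root. Fix one spanning tree directed toward it and one directed away from it, both of height at most $h$. Generator $i$ holds a planned output $x_i\in\Omega_i$. The root also holds a correction $\theta\in[-1,1]$ and a price $\lambda$ in an interval $\Lambda$, specified in Assumption 3.

All other states are *registers*. We write $u\leftarrow\phi$ when each component of the register $u$ follows its target $\phi$ according to

$$\dot u\in(\ell+c)\operatorname{Sgn}(\phi-u)+c\,|\phi-u|(\phi-u),\qquad c=\frac{\pi}{2T_0}. \tag{4}$$

Here $T_0>0$ is arbitrary and $\ell$ is chosen below. Registers perform three operations.

- *Copy.* For a state $q$ of the root, put $q_1=q$, and let $q_i\leftarrow q_j$, where $j$ is the parent of $i$ in the outward tree. This defines the copies $\lambda_i$ and $\theta_i$.
- *Sum.* For local signals $\phi_i$, let $u_i\leftarrow\phi_i+\sum_ju_j$, where $j$ runs over the children of $i$ in the inward tree. We write $\mathsf{Sum}(\phi_i)$ for $u_1$.
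- *Product.* Generator $i$ forms an estimate $y_i$ of $(\mathcal Bx)_i$ by one of the following two schemes.

On a directed graph, choose offline a factorization $\mathcal B=\Delta+YZ^T$, with $\Delta$ diagonal and $Y,Z\in\mathbb R^{N\times r}$ having rows $Y_i^T,Z_i^T$. Set

$$z=\mathsf{Sum}(Z_ix_i),\qquad y_i=\Delta_{ii}x_i+Y_i^Tz_i, \tag{5}$$

where $z_i$ is the copy of $z$. The choice $\Delta=0$, $Y=\mathcal B$, $Z=I$ is always possible, and then generator $i$ uses only its own row of $\mathcal B$.

On an undirected graph one may instead use a single spanning tree in both directions. Let $S_{ij}$ be the component containing $i$ after the tree link $\{i,j\}$ is deleted. Let the columns of $U_{ij}\in\mathbb R^{N\times r_{ij}}$ be an orthonormal basis of the range of $E_{S_{ji}}\mathcal BE_{S_{ij}}$. Symmetry gives $r_{ij}=r_{ji}$. With $l$ running over the tree neighbors of $i$, generator $i$ sends $u_{ij}$ to $j$, where

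$$u_{ij}\leftarrow U_{ij}^T\Big(\mathcal B\mathbf e_ix_i+\sum_{l\ne j}U_{li}u_{li}\Big),\qquad y_i=\mathcal B_{ii}x_i+\sum_l\mathbf e_i^TU_{li}u_{li}. \tag{6}$$

The algorithm has two parts. The *planner* seeks the optimum:

$$\begin{aligned}
\xi_i&=\arg\min_{p\in\Omega_i}\Big\{C_i(p)-\lambda_i(1-\mathcal B_{i0}-2y_i)p+\tfrac12(p-x_i)^2\Big\},\\
\dot x_i&\in k_x\operatorname{Sgn}(\xi_i-x_i),\\
s&=\mathsf{Sum}\big(\mu_i(x_i,y_i)\big),\\
\dot\lambda&\in k_\lambda\operatorname{Sgn}\big(\Pi_\Lambda(\lambda+s)-\lambda\big).
\end{aligned}\tag{7}$$

Let $\Psi(\,\cdot\,;p,p^-,p^+)$ interpolate linearly the values $p^-,p,p^+$ at $-1,0,1$, and be constant on either side of $[-1,1]$. The *balancer* turns the plan into a dispatch that meets the load:

$$\begin{aligned}
P_i&=\Psi(\theta_i;x_i,P_i^-,P_i^+),\\
\hat y_i&=\Psi\big(\theta_i;y_i,(\mathcal BP^-)_i,(\mathcal BP^+)_i\big),\\
\hat s&=\mathsf{Sum}\big(\mu_i(P_i,\hat y_i)\big),\\
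\dot\theta&\in k_\theta\operatorname{Sgn}\big(\Pi_{[-1,1]}(\theta+\hat s)-\theta\big).
\end{aligned}\tag{8}$$

An *initial state* is any $(x,\lambda,\theta)\in\Omega\times\Lambda\times[-1,1]$ together with arbitrary real values of the registers.

It remains to choose $\ell$. The dependence among registers is acyclic. Define the *level* of a register as one plus the largest level of a register in its target, or one if there is none. The levels are at most $2h+1$ in (5) and (6), and at most $3h+2$ overall. Each target is a locally Lipschitz function of lower-level registers and of $x,\lambda,\theta,D_i$, whose magnitudes and rates have known bounds. Working upward through the levels, we obtain bounds on the magnitude and rate of each target that hold once all lower-level registers equal their targets. We take $\ell$ to be this rate bound.

**Remark 1.** Every transmitted signal is a state of its sender, so nothing is relayed instantaneously. With (6), the planner sends $2r_{ij}+2$ scalars over the link $\{i,j\}$, counting both directions. With (5), it sends at most $2r+2$ per link. The balancer adds at most two. It does not affect the planner, which can be run alone with output $x$.

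We make the following assumptions.

**Assumption 1** (Network topology). The communication graph is strongly connected. Only generator $i$ has access to $C_i$ and to the current value of $D_i$.

**Assumption 2** (Losses and loads). On $\Omega$, $0<\underline w\le w_i\le\overline w$ for all $i$. The loads $D_i$ are bounded and Lipschitz with known bounds, $|\dot D|\le d$, and $g(P^-)+\eta\le D(t)\le g(P^+)-\eta$ for some $\eta>0$.

**Assumption 3** (Cost functions). Each $C_i$ is convex and Lipschitz on $\Omega_i$. There are $m>0$ and $\Lambda=[\lambda^-,\lambda^+]$ such that $L(P,\lambda)=C(P)-\lambda g(P)$ is $m$-strongly convex on $\Omega$ for every $\lambda\in\Lambda$. Writing $X(\lambda)$ for its minimizer and $G(\lambda)=g(X(\lambda))$, we have $G(\lambda^-)\le D(t)\le G(\lambda^+)$.

**Remark 2.** The condition $w_i>0$ says that the penalty factors are positive and finite. It takes the place of (A1) in [1], which bounds the derivative of one generator's share of the loss.

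To check Assumption 3, suppose that the costs are $\sigma$-strongly convex with slopes in $[0,\bar c]$. Take $\lambda^-=0$ and $\lambda^+\ge\bar c/\underline w$. At these two prices $L$ is monotone in every coordinate, so it is minimized at $P^-$ and $P^+$ respectively. Thus Assumption 3 holds whenever

$$m=\sigma+2\lambda^+\min\{b_{\min},0\}>0, \tag{9}$$

where $b_{\min}$ is the least eigenvalue of $\mathcal B$. This is automatic for positive semidefinite $\mathcal B$.

Two lemmas prepare the main theorem. Put $T_1=(3h+2)T_0$ and $W=\sqrt N\,\overline w$, so that $g$ is $W$-Lipschitz on $\Omega$.

**Lemma 3.** *From every initial state a solution exists. Every solution extends to $[0,\infty)$ and keeps $(x,\lambda,\theta)$ in $\Omega\times\Lambda\times[-1,1]$. For $t\ge T_1$,*

$$\lambda_i=\lambda,\quad\theta_i=\theta,\quad y=\mathcal Bx,\quad s=D-g(x),\quad\hat s=D-g(P). \tag{10}$$

*If all registers start at their targets, then (10) holds for $t\ge0$.*

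*Proof.* The proximal point $\xi_i$ is a continuous function of the state. Hence the right-hand side of the system is upper semicontinuous, with nonempty compact convex values. Such an inclusion has local solutions, and they continue as long as they stay bounded [16, §7].

Each of $x_i,\lambda,\theta$ moves toward a point of its own interval, so it cannot leave that interval. A register moves toward its target. By induction on the level, all registers are therefore bounded on bounded time intervals, and solutions are global.

Suppose that all registers of level below $n$ equal their targets for $t\ge(n-1)T_0$. From then on, a target $\phi$ of level $n$ is $\ell$-Lipschitz, so $e=|\phi-u|$ satisfies $\dot e\le-c-ce^2$ where it is positive. Lemma 1 gives $u=\phi$ for $t\ge nT_0$. If all initial errors vanish, the same induction gives $u=\phi$ for $t\ge0$.

Once all registers equal their targets, copies and sums are exact, and (5) gives $y=\mathcal Bx$. For (6), we claim that

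$$U_{ij}u_{ij}=E_{S_{ji}}\mathcal BE_{S_{ij}}x .$$

Argue by induction on the level. For $l\ne j$, the columns of $U_{ij}$ are supported on $S_{ji}\subset S_{il}$, so $U_{ij}^TE_{S_{il}}=U_{ij}^T$. Also, $S_{ij}$ is the disjoint union of $\{i\}$ and the sets $S_{li}$ with $l\ne j$. Hence $u_{ij}=U_{ij}^T\mathcal BE_{S_{ij}}x=U_{ij}^TE_{S_{ji}}\mathcal BE_{S_{ij}}x$, and multiplying by $U_{ij}$ proves the claim. Substituting into (6) gives $y=\mathcal Bx$.

Finally, $\Psi$ is linear in its last three arguments, so $\hat y=\mathcal BP$. The last two identities in (10) follow from (3). ∎

**Lemma 4.** *Let $\Lambda^*(t)=\{\lambda\in\Lambda:G(\lambda)=D(t)\}$. Under Assumptions 2 and 3, the following hold.*

*(R1) $X$ is Lipschitz, and $G$ is continuous and nondecreasing.*

*(R2) $\Lambda^*(t)$ is a nonempty closed interval. Problem (2) has a unique global minimizer $P^*(t)$, and $P^*(t)=X(\lambda)$ for every $\lambda\in\Lambda^*(t)$.*

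*(R3) Suppose that each $C_i'$ is $M_0$-Lipschitz, and that at each time some generator lies strictly within its limits at $P^*(t)$. Then $\Lambda^*(t)$ is a single point, which is Lipschitz in $t$ with constant $dM^2/(m\underline w^2)$, where $M=M_0+2\|\mathcal B\|\max_{\lambda\in\Lambda}|\lambda|$.*

The proof is in the Appendix. Define

$$R_0=\Big(\frac2m\max_{\lambda\in\Lambda;\ P,Q\in\Omega}\big[L(P,\lambda)-L(Q,\lambda)\big]\Big)^{1/2},\qquad\gamma=\frac{\underline w\,\eta}{2\overline w},\qquad v_\theta=\frac{N\overline wk_x+d}{\gamma}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $v\ge0$, and choose in turn*

$$k_\lambda>v,\qquad k_x>Wk_\lambda/m,\qquad k_\theta>v_\theta .$$

*Put*

$$T_2=\frac{R_0}{k_x-Wk_\lambda/m},\qquad T_3=\frac{|\Lambda|}{k_\lambda-v},\qquad T_4=\frac{2}{k_\theta-v_\theta}.$$

*Every solution of the algorithm (7)–(8), from every initial state, has the following properties.*

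*(a) $P(t)\in\Omega$ for all $t\ge0$.*

*(b) $g(P(t))=D(t)$ for all $t\ge T_1+T_4$. If this balance holds at $t=0$ and the registers start at their targets, then it holds for all $t\ge0$.*

*(c) Suppose that the endpoints of $\Lambda^*(t)$ are $v$-Lipschitz, as they always are when $D$ is constant. Then $x(t)=P^*(t)$ for $t\ge T_1+T_2+T_3$, and*

$$P(t)=P^*(t)\quad\text{for all }t\ge T_s=T_1+\max\{T_2+T_3,\ T_4\}. \tag{11}$$

*Proof.* Part (a) holds because $P_i$ is a convex combination of $x_i$, $P_i^-$ and $P_i^+$. For the rest, consider times at which (10) holds.

*Step 1: $x$ reaches $X(\lambda)$, however $\lambda$ moves.* Let $L^*(\lambda)=L(X(\lambda),\lambda)$. Minimality gives

$$-(\lambda'-\lambda)G(\lambda')\le L^*(\lambda')-L^*(\lambda)\le-(\lambda'-\lambda)G(\lambda),$$

so $dL^*/d\lambda=-G$ by (R1). Define

$$V=L(x,\lambda)-L^*(\lambda),\qquad R=\sqrt{2V/m}\le R_0 .$$

The function $V$ is Lipschitz in $t$.

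Extend $C_i$ by $+\infty$ outside $\Omega_i$. The set $J_i=\partial C_i(x_i)-\lambda w_i(x)$ is a nonempty closed interval. Let $\zeta_i$ be its element of least modulus. By (10), $J_i$ is the subdifferential at $x_i$ of the function minimized in (7). If $\zeta_i\ne0$, then $x_i$ does not minimize that function, and the subgradient inequality gives $\zeta_i(\xi_i-x_i)<0$. In all cases, therefore,

$$\zeta_i\dot x_i=-k_x|\zeta_i|. \tag{12}$$

At almost every $t$, both $x_i$ and $C_i(x_i)$ are differentiable in time. For $a\in\partial C_i(x_i(t))$, the function $t'\mapsto C_i(x_i(t'))-ax_i(t')$ is minimal at $t'=t$. Hence $\frac{d}{dt}C_i(x_i)=a\dot x_i$. Taking $a=\zeta_i+\lambda w_i(x)$, we obtain

$$\dot V=\zeta^T\dot x+\dot\lambda\big(G(\lambda)-g(x)\big)\le-k_x\|\zeta\|+k_\lambda W\|x-X(\lambda)\|. \tag{13}$$

For $Q\in\Omega$, the directional derivative of $L(\cdot,\lambda)$ at $x$ along $Q-x$ is at least $\zeta^T(Q-x)$. Strong convexity then gives

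$$L(Q,\lambda)-L(x,\lambda)\ge\zeta^T(Q-x)+\frac m2\|Q-x\|^2\ge-\frac{\|\zeta\|^2}{2m}.$$

With $Q=X(\lambda)$ this yields $\|\zeta\|\ge mR$. Strong convexity at the minimizer yields $\|x-X(\lambda)\|\le R$. Since $\dot V=mR\dot R$ where $R>0$, (13) becomes

$$\dot R\le-(k_x-Wk_\lambda/m). \tag{14}$$

By Lemma 1, $x=X(\lambda)$ for all $t\ge T_1+T_2$.

*Step 2: $\lambda$ reaches $\Lambda^*$.* For $t\ge T_1+T_2$ we have $s=D-G(\lambda)$. By (R1), $s$ is positive when $\lambda$ lies below $\Lambda^*(t)$ and negative when it lies above. Under the hypothesis of (c), Lemma 2 gives $\lambda\in\Lambda^*(t)$ for $t\ge T_1+T_2+T_3$. Then $x=P^*$ by (R2).

*Step 3: the balancer meets the load, however $x$ moves.* For $\vartheta\in[-1,1]$, put

$$Q(t,\vartheta)=\Psi(\vartheta;x(t),P^-,P^+),\qquad F(t,\vartheta)=g(Q(t,\vartheta))-D(t).$$

Thus $\hat s=-F(t,\theta)$. The function $F$ is nondecreasing in $\vartheta$, with $F(t,-1)\le-\eta$ and $F(t,1)\ge\eta$. In $t$ it is Lipschitz with constant $N\overline wk_x+d=\gamma v_\theta$. For $0<\vartheta<1$,

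$$\frac{\partial F}{\partial\vartheta}=w(Q)^T(P^+-x)\ge\underline w\,\|P^+-Q\|_1\ge\frac{\underline w}{\overline w}\big(g(P^+)-g(Q)\big)\ge\frac{\underline w}{\overline w}(\eta-F).$$

For $-1<\vartheta<0$, the same computation with $P^-$ gives the lower bound $(\underline w/\overline w)(\eta+F)$. Consequently, away from the corner $\vartheta=0$,

$$\partial F/\partial\vartheta\ge\gamma\quad\text{wherever }|F|\le\eta/2. \tag{15}$$

In particular, $F(t,\cdot)$ has a unique zero $\theta^*(t)$.

For $t'$ close to $t$ we have $|F(t',\theta^*(t))|\le\gamma v_\theta|t'-t|\le\eta/2$. By monotonicity, (15) applies to $F(t',\cdot)$ between $\theta^*(t)$ and $\theta^*(t')$. Hence $\theta^*$ is $v_\theta$-Lipschitz. Lemma 2 gives $\theta=\theta^*$, that is, $g(P)=D$, for $t\ge T_1+T_4$. Under the second hypothesis of (b), (10) holds from $t=0$ and $\theta(0)=\theta^*(0)$, so Lemma 2 gives $\theta=\theta^*$ throughout. This proves (b).

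Finally, $x=P^*$ implies $F(t,0)=0$, and so $\theta^*=0$. For $t\ge T_s$ we therefore have $\theta=0$ and $P=x=P^*$. ∎

**Remark 3.** The gains and $T_0$ can be chosen to make $T_s$ as small as desired. We note three further consequences.

- By (R3), exact tracking continues while generators reach and leave their limits, provided the marginal costs are Lipschitz and the generators are never all at a limit. The derivative of the load is not used. If the optimal price jumps, balance still holds, and (c) applies again with the jump as the initial time.
- For constant $D$, balance at all times needs no global initialization. Start from a balanced $x(0)$ with all $\theta_i=0$, and hold $x$ and $\theta$ fixed on $[0,T_1]$. The proof above then applies from $T_1$.
- Bounded additive disturbances in the state equations are rejected exactly when the gains are large enough. Indeed, the proof uses only an upper bound on each speed and a lower bound on the speed in the indicated direction.

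**Corollary 1** (Delays). *In Theorem 1, suppose that $|G(\lambda)-G(\lambda')|\ge\gamma_0|\lambda-\lambda'|$ on $\Lambda$ for some $\gamma_0>0$, and take $v=d/\gamma_0$. Let each link have a constant delay at most $\tau\le1$, with any continuous initial history. Then (a) holds, and*

$$\|P(t)-P^*(t)\|\le K\tau\quad\text{for }t\ge(3h+2)(T_0+\tau)+2T_2+T_3+T_4,$$

*where $K$ is independent of $\tau$ and of the initial data.*

*Proof.* Solutions exist by the method of steps, and the invariance and speed bounds are unchanged. Constant delays preserve bounds on magnitudes and rates. So, as in Lemma 3, registers of level $n$ equal their targets for $t\ge n(T_0+\tau)$. Delaying a Lipschitz signal changes it by $O(\tau)$. By induction on the level, (10) holds up to $O(\tau)$ for $t\ge(3h+2)(T_0+\tau)$.

In Step 1, the subdifferential of the function in (7) is now $J_i$ shifted by $O(\tau)$. Thus (12) still holds unless $|\zeta_i|=O(\tau)$, and (14) acquires a term $O(\tau)/R$. For large $K_1$, Lemma 1 applied to $\max\{R-K_1\tau,0\}$ gives $R\le K_1\tau$ after a further time $2T_2$.

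Now $s=G(\lambda^*)-G(\lambda)+O(\tau)$, where $\Lambda^*=\{\lambda^*\}$ and $\lambda^*$ is $v$-Lipschitz. For large $K_2$, Lemma 2 applies with $A=\Lambda\cap[\lambda^*-K_2\tau,\lambda^*+K_2\tau]$. It gives $x=P^*+O(\tau)$ after a further time $T_3$.

Since $\gamma\le\eta/2$, (15) and monotonicity imply $|F(t,\vartheta)|\ge\frac\gamma2|\vartheta-\theta^*|$ on $[-1,1]$. Taking $\vartheta=0$ gives $\theta^*=O(\tau)$. As $\hat s=-F(t,\theta)+O(\tau)$, Lemma 2 likewise gives $\theta=\theta^*+O(\tau)$ after a further time $T_4$. Hence $P=x+O(\tau)$. ∎

The order $\tau$ cannot be improved for fluctuating loads. Take identical quadratic costs, no losses and all delays equal to $\tau$. A ramp in one load moves every optimal output by order $\tau$ before the other generators can learn of it.

We next ask whether fewer scalars would suffice. A *message-passing algorithm* consists of one dynamical system per generator, with a state of any dimension. The dynamics, outgoing messages and output of generator $i$ may depend in any way on its state, its incoming messages, $C_i$, $D_i$, the graph, the limits and all loss coefficients. Consider a family of instances with constant loads, indexed by an open set of parameters. We call the algorithm *exact* on this family if:

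- (E1) its output at every equilibrium is optimal;
- (E2) an equilibrium can be selected for each instance so that the messages depend continuously on the parameters.

Every algorithm that converges to the optimum from all initial states satisfies (E1). Continuity in (E2) excludes packing several real numbers into the digits of one.

We use the following *crossing property*. Suppose that equilibria of two instances have the same messages across a cut $(S,\bar S)$. Take the data, states and outgoing messages of the first on $S$, and those of the second on $\bar S$. No generator sees a change, so the result is an equilibrium of the mixed instance.

**Theorem 2.** *Consider an instance with constant loads and $C^1$ costs that satisfies Assumptions 2 and 3. Suppose that its optimum $P^\circ$ is interior to $\Omega$, and that its price $\lambda^\circ\ne0$ is interior to $\Lambda$. Form the family obtained by small changes of the loads and by adding small terms $a_iP_i$ to the costs. Across any cut $(S,\bar S)$ with both sides nonempty, an algorithm that is exact on this family sends*

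$$n\ \ge\ \operatorname{rank}\big[\mathcal B_{S\bar S}\ \ w_S(P^\circ)\big]+\operatorname{rank}\big[\mathcal B_{\bar SS}\ \ w_{\bar S}(P^\circ)\big] \tag{16}$$

*scalars, counting both directions. With $r=\operatorname{rank}\mathcal B_{S\bar S}$, this bound is at least $2r$. It equals $2r+2$ if neither appended vector lies in the range of its block.*

*Proof.* Call the two ranks $\rho$ and $\bar\rho$. Modulo the nonzero vector $w_S(P^\circ)$, the map $\mathcal B_{S\bar S}$ has rank $\rho-1$. So there is a subspace $\mathcal Y\subset\mathbb R^{\bar S}$ of dimension $\rho-1$ such that, at $P=P^\circ$,

$$q\in\mathcal Y,\quad\mathcal B_{S\bar S}\,q\in\mathbb R\,w_S(P)\quad\Longrightarrow\quad q=0. \tag{17}$$

Linear independence is an open condition, so (17) holds for all $P$ near $P^\circ$. Choose $\mathcal Z\subset\mathbb R^S$ of dimension $\bar\rho-1$ in the same way, with $S$ and $\bar S$ exchanged.

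Let $(P,\lambda,\epsilon)$ range over a small neighborhood of $(P^\circ,\lambda^\circ,0)$ in $(P^\circ+\mathcal Z\times\mathcal Y)\times\mathbb R^2$, a space of dimension $\rho+\bar\rho$. Assign to it the following instance. Put $a=\lambda w(P)-\nabla C(P)$, add $\epsilon$ to one fixed load in $S$, and adjust one fixed load in $\bar S$ so that the total load is $g(P)$. Then $P$ is feasible and is a stationary point of the strongly convex Lagrangian at $\lambda$. Hence it is the unique optimum. By (E2), the messages across the cut define a continuous map from the neighborhood to $\mathbb R^n$. We show that this map is injective.

Suppose that $(P,\lambda,\epsilon)$ and $(P',\lambda',\epsilon')$ give the same messages. The mixed instance belongs to the family if the neighborhood is small. By the crossing property and (E1), $Q=(P_S,P'_{\bar S})$ is optimal for it. Since $Q$ is interior and $w(Q)\ne0$, it has a Lagrange multiplier $\nu$. The costs are separable, so stationarity reads

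$$\lambda w_S(P)=\nu w_S(Q),\qquad\lambda'w_{\bar S}(P')=\nu w_{\bar S}(Q). \tag{18}$$

Here $\nu\ne0$, because $\lambda\ne0$. By (1), $w_S(Q)=w_S(P)-2\mathcal B_{S\bar S}(P'_{\bar S}-P_{\bar S})$. The first equation in (18) and (17) therefore give $P'_{\bar S}=P_{\bar S}$. Symmetrically, the second gives $P'_S=P_S$. Thus $P=Q=P'$, and (18) yields $\lambda=\nu=\lambda'$. The total load of the mixed instance is $g(P')+\epsilon-\epsilon'$, so the feasibility of $Q$ gives $\epsilon=\epsilon'$.

By invariance of domain, a nonempty open subset of $\mathbb R^{\rho+\bar\rho}$ has no continuous injection into $\mathbb R^n$ when $n<\rho+\bar\rho$. This proves (16). ∎

**Remark 4.** The planner is exact on a sufficiently small family of this kind. Indeed, $\lambda^\circ$ is the only optimal price, so $G(\lambda^\circ-\epsilon)<D<G(\lambda^\circ+\epsilon)$ for small $\epsilon>0$. These inequalities persist under small perturbations. Nearby instances thus satisfy Assumption 3 and have interior optima and unique prices. The same argument at each of them shows that the optimum and the price vary continuously. Setting the registers to their targets gives (E2), and Theorem 1 gives (E1).

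On a tree every link is a cut. The planner with (6) is therefore within two scalars of the minimum on all links at once, and is minimal on each link where the range condition holds.

The ranks can be small even if $\mathcal B$ is dense and invertible. In the usual quadratic loss model of a radial feeder, $\mathcal B_{ij}$ is proportional to the resistance shared by the paths from $i$ and $j$ to the substation. If $S$ is the subtree below a line, all rows of $\mathcal B_{S\bar S}$ coincide. With communication along the lines, the planner then uses at most four scalars per link for every $N$.

Our last result shows that the curvature condition in Assumption 3 cannot simply be dropped.

**Proposition 1.** *For every $n$ there is a family of two-generator instances, satisfying Assumption 2 above and the cost and loss assumptions of [1] on $\Omega$, on which no algorithm exchanging $n$ scalars is exact.*

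*Proof.* Take $\Omega=[0,1]^2$, $P_L=P_1P_2/2$ and fixed loads with $D=1$. The feasible set is the graph $P_2=\psi(P_1)=2-2/(2-P_1)$. The map $\psi$ is a bijection of $[0,1]$ with $-2\le\psi'\le-\frac12$ and $\psi''\le-\frac12$. For small $a,a'\in\mathbb R^{n+1}$, let

$$f_a(p)=10p+\tfrac12p^2+\sum_{k=1}^{n+1}a_kp^k,\qquad C_1=-f_a\circ\psi,\qquad C_2=f_{a'}.$$

At $a=a'=0$, both costs satisfy $C_i'\ge5$ and $C_i''\ge1$. Nearby, the assumptions of [1] hold with $\sigma=\frac12$ and $\delta=1$, since $b_{\min}=-\frac14$ and each generator's share of the loss has derivative in $[0,\frac14]$.

Suppose that the instances $(a,a)$ and $(a',a')$ have the same equilibrium messages. Both mixed outputs are then optimal. Their feasibility forces the two equilibria to have the same value $p$ of $P_2$. On the feasible curve, the mixed costs are $f_{a'}(P_2)-f_a(P_2)$ and its negative. Both are minimal at $p$, so $f_{a'}-f_a$ is constant and $a=a'$. Thus (E2), even if required only on the instances $(a,a)$, gives a continuous injection of an open subset of $\mathbb R^{n+1}$ into $\mathbb R^n$. This is impossible. ∎

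## IV. Numerical Example

We first show that the algorithm of [1] can stop at a point that is not optimal. It rests when the quantities $(1+\partial P_{Li}/\partial P_i)C_i'$ agree, where $P_{Li}=P_i(\mathcal BP)_i+\mathcal B_{i0}P_i+\mathcal B_{00,i}$. At an interior optimum, the ratios $C_i'/w_i$ must agree instead.

Take $N=2$, $C_i=\frac12P_i^2+P_i$, $P_L=P_1/5$ and loads $(3.2,\,5)$, which satisfy the assumptions of [1]. With its auxiliary variables at zero, that algorithm outputs $P=(4,5)$. It stays there, because $\frac65\cdot5=6$. But the ratios $C_i'/w_i$ are $6.25$ and $6$.

Now consider the four-generator system of [1]. It has $D=600$ MW and marginal costs

$$0.188P_1+1.21,\quad0.164P_2+3.47,\quad0.172P_3+2.24,\quad0.210P_4+2.55 .$$

The constant loss is $4$ MW, $(\mathcal B_{i0})=10^{-3}(2,\,1,\,2.5,\,1.5)$, and

$$\mathcal B=10^{-3}\begin{bmatrix}0.1200&0.0286&0.0481&0.0321\\0.0286&0.1341&0.0511&0.1251\\0.0481&0.0511&0.1539&0.1463\\0.0321&0.1251&0.1463&0.1612\end{bmatrix}.$$

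This matrix is indefinite, with $b_{\min}\approx-1.61\times10^{-5}$ [1]. On $\Omega=[0,600]^4$ we may take $\underline w=0.44$, $\overline w=1$, $\eta=600$ and $\Lambda=[0,300]$. Then (9) gives $m>0.15$, so Theorem 1 applies.

The table compares the dispatch reported in [1] with a rounded solution of the optimality conditions. The entries come from direct evaluation, not from a simulation. By Theorem 1, our algorithm holds the optimum for all $t\ge T_s$.

| | $P$ (MW) | $C_i'/w_i$ |
|---|---|---|
| Reported in [1] | 161.4, 171.3, 170.4, 138.1 | 34.1, 35.4, 36.2, 37.1 |
| Optimum | 168.2, 172.5, 167.6, 132.3 | 35.6, 35.6, 35.6, 35.6 |

## V. Conclusion

The EDP with the full Kron loss formula can be solved exactly, in a fixed time, by communication between neighbors. On a tree, the number of scalars needed on a link is twice the rank of the corresponding block of $\mathcal B$, up to an additive constant of two.

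The algorithm uses a fixed root and fixed trees, discontinuous feedback, and gains computed offline from global bounds. The lower bound does not cover algorithms that need a special initialization or whose messages never settle. It remains open whether the same message counts can be achieved on switching graphs, and whether exact tracking can be maintained through a jump of the optimal price.

## Appendix

### A. Proof of Lemma 4

(R1) Strong convexity gives

$$L(X(\lambda'),\lambda)-L(X(\lambda),\lambda)\ge\frac m2\|X(\lambda)-X(\lambda')\|^2 .$$

Adding the same inequality with $\lambda$ and $\lambda'$ exchanged, we get

$$m\|X(\lambda)-X(\lambda')\|^2\le(\lambda-\lambda')\big(G(\lambda)-G(\lambda')\big). \tag{19}$$

Hence $G$ is nondecreasing. Since $g$ is $W$-Lipschitz, $X$ is $(W/m)$-Lipschitz and $G$ is continuous.

(R2) The first claim follows from (R1) and Assumption 3. For $\lambda\in\Lambda^*(t)$, the point $X(\lambda)$ is feasible. On the feasible set, $C=L(\cdot,\lambda)+\lambda D(t)$. So $X(\lambda)$ is the unique minimizer of $C$ there.

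(R3) If generator $i$ is strictly within its limits at $P^*(t)$, then every $\lambda\in\Lambda^*(t)$ satisfies

$$C_i'(P_i^*(t))=\lambda w_i(P^*(t)). \tag{20}$$

Thus $\Lambda^*(t)$ is a single point $\lambda^*(t)$. Uniqueness, the compactness of $\Lambda$ and the continuity of $G$ and $D$ make $\lambda^*$ continuous. Then $P^*=X(\lambda^*)$ is continuous, so the same $i$ serves at all nearby times.

Subtract (20) at two such times $t$ and $t'$. By (1),

$$\underline w\,|\lambda^*(t)-\lambda^*(t')|\le M\|P^*(t)-P^*(t')\| .$$

Inserting this into (19) gives

$$|\lambda^*(t)-\lambda^*(t')|\le\frac{M^2}{m\underline w^2}|D(t)-D(t')|\le\frac{dM^2}{m\underline w^2}|t-t'| .$$

This local bound has the same constant near every time, so it holds globally. ∎
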